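# WHY IS LOSS DESCENT ENOUGH TO PROVE THAT DISTILLATION CAN EVADE DETECTION?

Claude

*Autonomous unpublished manuscript*

## Abstract

A contamination detector may flag a text after hard-label training and miss the same text after distillation. Anonymous (2026, Theorem 1) proves this for logit gradient flow under a margin and path-length condition. That proof establishes exponential convergence to the teacher and then analyzes hard labels by a second argument. We prove the full theorem from one derivative computation, valid for both targets: the loss decreases at a rate equal to the squared distance to the target. Since the loss is nonnegative, the trajectory approaches its target along some sequence of times, and this is all the theorem needs. The proof uses no uniform lower bound on probabilities, no eigenvalue estimate, no Grönwall inequality, and no convexity. It also applies to shared parameters under a nondegeneracy assumption.

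## 1 Introduction

Benchmark scores are informative only when we know what a model saw in training. Many contamination detectors infer exposure from high confidence on the tested text (Yeom et al., 2018; Shi et al., 2024). Distillation trains a student toward a teacher's distribution (Hinton et al., 2015), so it need not create such confidence.

Anonymous (2026) turns this observation into a theorem. Suppose that the initial student and the teacher both score below the detection threshold, and that the distillation path is short compared with their margins. Then no point of that path is flagged. Hard-label training from the same initialization is eventually flagged, provided the limiting score at the one-hot target exceeds the threshold.

Most of the original proof concerns convergence. For distillation, it bounds all probabilities away from zero, deduces a spectral bound for the softmax Jacobian, and obtains exponential decay of the distance to the teacher. This method fails for a one-hot target, which lies on the boundary of the simplex, so hard labels receive their own differential inequality.

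We observe that both arguments can be replaced by a weaker fact: *the target is an accumulation point of the trajectory.* For distillation, a path that comes arbitrarily close to the teacher must already pay the length needed to get there. For hard labels, a monotone loss that tends to zero along a sequence tends to zero outright. The weaker fact follows immediately from loss descent, for interior and boundary targets alike. The ingredients are classical, and our contribution is to show that they suffice for the theorem with its hypotheses and conclusions unchanged.

## 2 Related Work

**Distillation and contamination auditing.** Theorem 1, its setting, and the idea of charging both endpoint margins to the path length are due to Anonymous (2026). Their Appendix A.1 is the only earlier proof of the theorem known to us. It contains the descent identity for the soft target (their Equation 21), where it serves to bound probabilities from below. Lu et al. (2026) and Yang et al. (2026) develop membership attacks for on-policy distillation. Yuan & Tao (2026, Appendix C.3) prove that hard-label logit flow fits the label, as part of a finer analysis of the non-label probabilities.

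**Descent and replicator dynamics.** It is a textbook fact that gradient flow on a function bounded below has vanishing gradient along a sequence of times; see Chewi (2026, Lemma 2.1 and the discussion of Corollary 2.8). Our first step is an instance of this fact, which we prove directly. The probability flow is also a replicator equation, and cross-entropy is a form of the Lyapunov function used for evolutionarily stable states (Hofbauer et al., 1979; Harper, 2009, Theorem 1). The extension in Section 5 uses the familiar device of bounding descent through the least eigenvalue of the neural tangent kernel (Jacot et al., 2018; Du et al., 2019). None of these results is assumed in our proofs.

## 3 Preliminaries

**Outputs and targets.** Fix a text $x=(x_1,\dots,x_m)$ over $V$ symbols. An output is a tuple $P=(p_1,\dots,p_m)$ of probability vectors in $\mathbb R^V$, with norm $\|P\|_2^2=\sum_{j,v}p_{j,v}^2$. The initial output $P_0$ and the teacher output $Q=(q_1,\dots,q_m)$ have strictly positive coordinates. The one-hot target is $E=(e_{x_1},\dots,e_{x_m})$.

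**Training flows.** For any target $T=(t_1,\dots,t_m)$ of probability vectors, consider

$$\dot p_j=J(p_j)(t_j-p_j),\qquad J(p)=\operatorname{diag}(p)-pp^\top,\qquad P(0)=P_0. \tag{1}$$

The choice $T=Q$ gives the knowledge distillation path $P^{\rm KD}(u)$, and $T=E$ gives the hard-label cross-entropy path $P^{\rm CE}(u)$.

Equation (1) is the image under $p_j=\operatorname{softmax}(z_j)$ of the logit flow $\dot z_j=t_j-p_j$, whose vector field is smooth and bounded. The solution of (1), which is unique by smoothness, therefore exists for all $u\ge0$ and consists of strictly positive probability vectors.

**Detectors.** A score $s$ and a threshold $\tau$ define the decision $F_\tau(P)=\mathbf 1\{s(P)\ge\tau\}$. The two margins and the distillation path length are

$$\rho_0=\tau-s(P_0),\qquad \rho_Q=\tau-s(Q),\qquad \ell=\int_0^\infty\|\dot P^{\rm KD}(u)\|_2\,du. \tag{2}$$

## 4 Why Loss Descent Is Enough

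Section 4.1 states the theorem and the identity behind it. Section 4.2 compares the resulting proof with the alternatives.

### 4.1 Two Targets, One Identity

Both flows decrease the cross-entropy to their target. A one-line computation gives

$$\Phi_T(P):=-\sum_{j,v}t_{j,v}\log p_{j,v}\ \ge\ 0,\qquad \frac{d}{du}\Phi_T(P(u))=-\|P(u)-T\|_2^2. \tag{3}$$

A trajectory that eventually kept a fixed distance from $T$ would thus make a nonnegative quantity negative. This is the only information about the dynamics used to prove the following result.

**Theorem 1** (Anonymous, 2026)**.** *Let $P^{\rm KD}$ and $P^{\rm CE}$ solve (1), with $P_0$ and $Q$ strictly positive. Assume that $\rho_0,\rho_Q>0$, that $s$ is $L_s$-Lipschitz with $L_s>0$ on a set containing $P_0$, $Q$ and the KD path, and that*

$$L_s\,\ell<\rho_0+\rho_Q. \tag{4}$$

*Then $F_\tau(P^{\rm KD}(u))=0$ for all $u\ge0$. Assume further that $s$ extends continuously to $E$ along the CE path, with $s(E)>\tau$. Then there is a finite $u_\star$ with*

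$$F_\tau(P^{\rm CE}(u))=1\quad\text{and}\quad F_\tau(P^{\rm KD}(u))=0\qquad(u\ge u_\star). \tag{5}$$

Appendix A.1 gives the whole proof, including the computation of (3), in three short steps.

### 4.2 Comparison with Earlier Arguments

**The original proof.** Table 1 lists the ingredients of the two proofs. The present proof keeps three of them and introduces no new estimate in place of those it removes.

Table 1: Ingredients of the proofs of Theorem 1. Equation numbers refer to Anonymous (2026).

| Ingredient | Original proof | This proof |
|---|---|---|
| Descent identity | (21), for $Q$ | for both targets at once |
| Lower bound on probabilities, uniform in time | (22)–(23) | not used |
| Upper and lower spectral bounds on $J(p)$ | (24) and the next line | not used |
| Second Lyapunov function and Grönwall's inequality | (25)–(26) | not used |
| Bound on the total path length | (27) | not used |
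| Separate differential inequality for hard labels | (30) | not used |
| Triangle inequality with two margins | (28)–(29) | used |
| Continuity of the score at $E$ | Step 5 | used |

**General convergence arguments.** One could also shorten the original proof by importing a convergence argument. Convexity makes the gradient norm monotone, which turns descent into convergence of the gradient (see Diakonikolas & Wang, 2021, Section 2.1, for discrete time). A Lyapunov stability theorem for replicator dynamics is another option. Both routes start from (3) and add a further argument to it. Appendix A.1 shows that the addition is unnecessary.

**What the removed estimates provide.** The original estimates also show that the KD path always converges exponentially and has finite length. These facts are not part of Theorem 1, where finite length is already implied by hypothesis (4). Appendix B recovers both independently, for readers who want them.

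## 5 A Shared-Parameter Extension and Its Limits

The proof never differentiates the distance to the target, so it does not need the logits to move independently. Let the logits $Z_\theta\in\mathbb R^{mV}$ be a continuously differentiable function of $\theta\in\mathbb R^d$, with Jacobian $A_\theta$. Let $P_\theta$ be their positionwise softmax.

**Corollary 2** (Shared parameters)**.** *For each $T\in\{Q,E\}$, suppose $\theta(u)$ solves $\dot\theta=-\nabla_\theta\Phi_T(P_\theta)$ on $[0,\infty)$, with $P_{\theta(0)}=P_0$. Suppose that each of these two runs admits a continuous $\lambda\ge0$ with $\int_0^\infty\lambda(u)\,du=\infty$ such that*

$$\|A_{\theta(u)}^\top W\|_2^2\ge\lambda(u)\|W\|_2^2\qquad\text{whenever }\sum_vW_{j,v}=0\text{ for every }j. \tag{6}$$

*Then Theorem 1 holds with these two output paths in place of the solutions of (1).*

Appendix A.2 contains the proof. Independent logits correspond to $A_\theta=I$ and $\lambda=1$. Conditions (4) and (6) remain assumptions, and we do not verify them for any practical language model.

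## 6 Conclusion

The separation between distillation and hard-label training follows from loss descent and the triangle inequality. Descent makes each target an accumulation point of its trajectory. The path-length condition then keeps the distillation score below the threshold, while monotonicity carries the hard-label path to its detected target.

## Reproducibility Statement

The proof of Theorem 1 consists of Appendix A.1 and the setup in Section 3. It does not depend on Section 5, Appendix B, or any lemma of the cited papers.

## A Complete Proofs

### A.1 Separation of KD and CE by loss descent

We prove Theorem 1.

**Step 1: approach the target along a sequence.** Let $P(u)$ solve (1) for any target $T$. In coordinates, (1) reads $\dot p_{j,v}/p_{j,v}=t_{j,v}-p_{j,v}-\langle p_j,t_j-p_j\rangle$. Multiply by $-t_{j,v}$ and sum, using $\sum_vt_{j,v}=1$:

$$\frac{d}{du}\Phi_T(P(u))=-\sum_j\big(\langle t_j,t_j-p_j\rangle-\langle p_j,t_j-p_j\rangle\big)=-\|P(u)-T\|_2^2 .$$

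Since $\Phi_T\ge0$, this derivative cannot stay below a negative constant on a half-line. Hence there are times $u_n\to\infty$ with $P(u_n)\to T$.

**Step 2: bound the KD score.** Take $T=Q$ and fix $u\ge0$. When $u_n\ge u$, the path visits $P_0$, $P(u)$ and $P(u_n)$ in this order, so $\|P(u)-P_0\|_2+\|P(u_n)-P(u)\|_2\le\ell$. The Lipschitz bound and the triangle inequality give

$$2s(P(u))-s(P_0)-s(Q)\le L_s\big(\|P(u)-P_0\|_2+\|P(u)-Q\|_2\big)\le L_s\big(\ell+\|P(u_n)-Q\|_2\big).$$

Let $n\to\infty$. By (4), $2s(P(u))\le2\tau-\rho_0-\rho_Q+L_s\ell<2\tau$. Thus $F_\tau(P^{\rm KD}(u))=0$.

**Step 3: find the limit of the CE score.** Take $T=E$. By Step 1, $\Phi_E(P(u))=-\sum_j\log p_{j,x_j}(u)$ is nonincreasing and tends to $0$ along $u_n$, so it tends to $0$ as $u\to\infty$. Its terms are nonnegative, so every $p_{j,x_j}(u)\to1$, which means $P(u)\to E$. By the assumed continuity, $s(P(u))\to s(E)>\tau$. Hence $F_\tau(P^{\rm CE}(u))=1$ for all $u$ beyond some finite $u_\star$. Together with Step 2, this proves (5). ∎

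### A.2 Shared parameters

We prove Corollary 2. The logit gradient of $\Phi_T$ is $P-T$, and each of its $m$ blocks sums to zero. The chain rule and (6) give

$$\frac{d}{du}\Phi_T(P(u))=-\|A_{\theta(u)}^\top(P(u)-T)\|_2^2\le-\lambda(u)\|P(u)-T\|_2^2 .$$

If $\|P(u)-T\|_2\ge\delta>0$ on a half-line, integration would force $\Phi_T\to-\infty$. So the loss is nonincreasing, and $P(u_n)\to T$ for some $u_n\to\infty$. These are the only facts about the dynamics used in Steps 2 and 3, which therefore apply unchanged. ∎

## B An Optional Convergence Rate

This appendix recovers the two by-products of the original proof without assuming (4). Put

$$q_*=\min_{j,v}q_{j,v},\qquad R_j(u)=\max_{a,b}\frac{p^{\rm KD}_{j,a}(u)/q_{j,a}}{p^{\rm KD}_{j,b}(u)/q_{j,b}} .$$

The quantity $\log R_j$ is Hilbert's projective distance between student and teacher (see Birkhoff, 1957).

**Proposition 3** (Exponential convergence and finite length)**.** *Along the KD flow (1), for every $j$ and every $u\ge0$,*

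$$\|\dot p_j(u)\|_2\le\|p_j(u)-q_j\|_1\le(R_j(0)-1)\,e^{-q_*u}. \tag{7}$$

*In particular, $\ell\le q_*^{-1}\sum_j(R_j(0)-1)<\infty$.*

**Decay of the ratio.** Drop the index $j$ and set $w_v=p_v/q_v$. The function $R$ is a maximum of finitely many smooth functions, so it is locally Lipschitz. At almost every time it is differentiable, with the same derivative as $w_a/w_b$ for any maximizing pair $(a,b)$. Such a pair has $w_a\ge1\ge w_b$, because $\sum_vq_vw_v=1$. By (1),

$$\dot R=-R\,\big[q_a(w_a-1)+q_b(1-w_b)\big]\le-q_*R\,(w_a-w_b)=-q_*w_a(R-1)\le-q_*(R-1).$$

Hence $e^{q_*u}(R(u)-1)$ is nonincreasing.

**Distance and speed.** For a maximizing pair,

$$\|p-q\|_1=\sum_vq_v|w_v-1|\le w_a-w_b=w_b(R-1)\le R-1 .$$

With $h=q-p$, we also have

$$\|\dot p\|_2\le\|\dot p\|_1=\sum_vp_v\,|h_v-\langle p,h\rangle|\le\max_vh_v-\min_vh_v\le\|h\|_1 .$$

These inequalities give (7). Summing over $j$ and integrating gives the bound on $\ell$. ∎
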